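# Optimal Horizon and Action Dependence at the Same Time in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a Nash equilibrium of a two-player zero-sum Markov game come in two kinds. Those with the optimal dependence on the horizon $H$ pay for all $AB$ action pairs. Those that pay only for $A+B$ actions lose at least a factor of $H$, except in finite-horizon games with a simulator. We show that this loss can be exchanged for a polynomial factor in the number of states $S$.

For stationary episodic games, including discounted games, $\widetilde O(H^2S^3(A+B)/\epsilon^2)$ episodes of online self-play suffice, up to a lower-order term. This needs no simulator and no reachability assumption. With a simulator, $\widetilde O(H^3S^2(A+B)/\epsilon^2)$ samples suffice. For time-inhomogeneous games in which every policy visits each state with probability at least $p$, $\widetilde O(H^3S^2(A+B)/(p\epsilon^2))$ episodes suffice.

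To our knowledge, these are the first bounds in these settings that are optimal in $H$, $A$, $B$ and $\epsilon$ together. The algorithms replace value iteration by a search over pairs of pessimistic and optimistic value functions. Their running time is exponential in $S$.

## 1 Introduction

The two-player zero-sum Markov game is the basic model of competitive reinforcement learning. With horizon $H$, $S$ states and action sets of sizes $A$ and $B$, a model-based learner finds an $\epsilon$-optimal Nash equilibrium (NE) in $\widetilde O(H^3SAB/\epsilon^2)$ episodes [3]. Feng, Yin, Wang, Yang and Liang [1] obtained the same rate with a model-free algorithm. The horizon dependence is optimal, but the lower bound contains $A+B$ in place of $AB$.

V-learning achieves $A+B$ and needs $\widetilde O(H^5S(A+B)/\epsilon^2)$ episodes [6]. Feng et al. suggest that variance reduction may remove one of its two extra factors of $H$. They attribute the other to the bandit subroutine that buys the better action dependence.

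There is a natural reason to expect such a price. A learner that samples all $AB$ entries at a state can solve the local matrix game for every continuation value. A learner limited to $A+B$ solves it for one continuation value and needs new samples when that value changes. Value iteration changes it about $H$ times. The same factor separates the known bounds for discounted games with a simulator [7, 8]. This leads to the following question.

> **Must a learner give up the optimal horizon dependence in order to scale with $A+B$?**

We answer no in three settings, at a polynomial cost in $S$.

**Algorithm design.** Our main algorithm keeps every pair of candidate pessimistic and optimistic value functions that still has a gap. It chooses one continuation value and asks each state for one bit: is the Bellman backup above or below that value? Any combination of answers eliminates half of the pairs. Each local game is therefore examined $\widetilde O(S)$ times, however long the horizon is.

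**Sample complexity bound.** The table omits the common factor $\epsilon^{-2}$, logarithms and lower-order terms. The earlier bounds in the first two rows come from truncating the game. The one in the third row comes from running [8] one step at a time.

| Setting | Earlier bound linear in $A+B$ | This paper | Lower bound |
|---|---|---|---|
| Stationary, online (episodes) | $H^5S(A+B)$ [6] | $H^2S^3(A+B)$ | $H^2(A+B)$ |
| Discounted, simulator (samples) | $H^4S(A+B)$ [8] | $H^3S^2(A+B)$ | $H^3S(A+B)$ [7] |
| Finite horizon, $p$-reachable (episodes) | $H^4(A+B)/p$ [8] | $H^3S^2(A+B)/p$ | $H^3(A+B)$ |

The improvement applies to games with long horizons, many actions and comparatively few states. We do not obtain linear dependence on $S$, and we do not settle time-inhomogeneous games without reachability.

**Technical analysis.** The bits are noisy and need not agree with any fixed Bellman operator. Their errors depend on the variance of each action and on how hard it is to revisit the state after taking it. We give a local test that adapts to both quantities. We then show that the bits alone determine which of the tested strategies to output.

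### 1.1 Related Work

**Two-player zero-sum games.** Bai and Jin [2] gave self-play guarantees without reachability and raised the question of the optimal action dependence. The rate $H^3SAB/\epsilon^2$ appears in [1, 3, 4], and rates linear in $A+B$ appear in [5, 6]. Reachability conditions are used in [10] and in recent work on last-iterate convergence [11].

**Games with a simulator.** For discounted games, Zhang, Kakade, Başar and Yang [7] proved an upper bound with $AB$ and a lower bound with $A+B$. Li, Chi, Wei and Chen [8] closed the corresponding gap for finite horizons, where backward induction examines each local game once. Sidford et al. [9] treated turn-based games.

**Fixed points of contractions.** The idea of halving a non-convex candidate set at a balanced point is due to Chen, Li and Yannakakis [12]; see also [13]. They find an approximate fixed point of an $\ell_\infty$-contraction with a number of queries polynomial in the dimension and logarithmic in the accuracy. We apply their idea to pairs of functions. This allows inconsistent answers and produces policies as well as values.

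**Online learning.** Our updates are the second-order multiplicative updates of [14]. Coupling two learners so that their potential has no drift follows [15, 16]. The finite-horizon algorithm also draws on sleeping experts [17] and defensive forecasting [18].

**Single-agent RL.** We use the total-variance argument of [19] and the exploration guarantee of [20, 21].

## 2 Preliminaries

A game has states $\mathcal S$, actions $\mathcal A$ and $\mathcal B$, unknown rewards $r\in[0,1]$ and unknown transitions $P$. In self-play the learner chooses both actions and observes the reward and next state. Throughout, $H\ge2$ is an integer.

**Stationary games.** Rewards and transitions do not depend on time. An episode starts at $s_1$ and ends at a terminal state $\bot\notin\mathcal S$, where $P(\bot\mid s,a,b)\ge 1/H$. Equality gives the discounted game with discount factor $1-1/H$. All functions on $\mathcal S$ are extended by zero at $\bot$.

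The learner knows an integer $V_{\max}\in[1,H]$ that bounds the expected total reward from every state under every policy. The choice $V_{\max}=H$ is always valid. A *simulator* returns the reward and an independent next state for any requested $(s,a,b)$.

**Finite-horizon games.** As in [1], episodes have $H$ steps, and $r_h,P_h$ may depend on the step $h$. The initial state may be random, and we set $V_{\max}=H$. The game is *$p$-reachable* if $\Pr(s_h=s)\ge p$ for all $h,s$ and all Markov policy pairs. This does not require the dynamics to mix.

**Best response, Nash equilibrium.** Let $V^{\mu,\nu}$ be the expected total reward under policies $\mu,\nu$. Write $V^{\dagger,\nu}=\sup_\mu V^{\mu,\nu}$ and $V^{\mu,\dagger}=\inf_\nu V^{\mu,\nu}$.

**Definition 2.1.** A pair $(\mu,\nu)$ is an $\epsilon$-optimal NE at $s$ if $V^{\dagger,\nu}(s)-V^{\mu,\dagger}(s)\le\epsilon$.

**Notation.** Fix $\epsilon\in(0,V_{\max}]$, $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Set
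$$
\iota=C\log\frac{SABHV_{\max}}{\epsilon\delta},\qquad
\eta=\frac{\epsilon}{10^4V_{\max}^2},\qquad
\beta=\frac1{\lceil100H/\epsilon\rceil}.
$$
Let $\mathcal G=\{0,\beta,2\beta,\dots,V_{\max}\}$. Define
$$\psi_k(z)=z-k\eta z^2 .$$
This function is concave, and it is increasing for $z\le1/(2k\eta)$.

We write $\mathbb E_{s,a,y}$ for expectation over one step from $s$ with row $a$ and column $b\sim y$. For a function $c(s,a,b)$, we write $c(s,a,y)$ for its average over $b\sim y$. The same conventions apply to a mixed row $x$.

## 3 Algorithm Design

**Witnesses.** For $q\in[0,V_{\max}]^{\mathcal S}$, let $\Delta=r+q(s')-q(s)$ be the temporal difference of one step. Fix a *slack* function $c(s,a,b)\ge0$.

- An *upper witness* for $q$ at $s$ is a mixed column $y$ with $\mathbb E_{s,a,y}\psi_2(\Delta)\le c(s,a,y)$ for all $a$.
- A *lower witness* is a mixed row $x$ with $\mathbb E_{s,x,b}\psi_2(-\Delta)\le c(s,x,b)$ for all $b$.

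Witnesses can be reused. If $U-q$ is largest at $s$, every temporal difference of $U$ at $s$ is at most that of $q$. An upper witness for $q$ is then also one for $U$.

**Halving the value pairs.** A pair $(L,U)\in\mathcal G^{\mathcal S}\times\mathcal G^{\mathcal S}$ is *open* if $U(s)>L(s)$ for some $s$. Define
$$D(q;L,U)=\max_{s\in\mathcal S}\max\{U(s)-q(s),\ q(s)-L(s)\}.$$
For an open pair, $D$ is positive at every $q$.

> **Algorithm 1: Halving over value pairs**
>
> Let $\mathcal C$ be the set of open pairs. For rounds $j=1,2,\dots$, while $\mathcal C\neq\emptyset$:
>
> 1. Choose $q^j\in[0,V_{\max}]^{\mathcal S}$ to minimize $\sum_{(L,U)\in\mathcal C}D(q;L,U)$.
> 2. Run Algorithm 2 at each state $s$ with $q=q^j$. It returns either $\sigma^j(s)=-1$ and a column strategy $y^j_s$, or $\sigma^j(s)=+1$ and a row strategy $x^j_s$.
> 3. Delete $(L,U)$ if, for some $s$, either $\sigma^j(s)=-1$ and $U(s)-q^j(s)=D(q^j;L,U)$, or $\sigma^j(s)=+1$ and $q^j(s)-L(s)=D(q^j;L,U)$.

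**Output policy.** With $s'$ ranging over $\mathcal S\cup\{\bot\}$, define
$$
\overline m(U,s)=\min_{j:\,\sigma^j(s)=-1}\Big[q^j(s)+\max_{s'}(U-q^j)(s')\Big],
$$
$$
\underline m(L,s)=\max_{j:\,\sigma^j(s)=+1}\Big[q^j(s)-\max_{s'}(q^j-L)(s')\Big].
$$
Empty minima and maxima are $+\infty$ and $-\infty$, respectively. Choose $U,L\in\mathcal G^{\mathcal S}$ such that, for every $s$:

- $U(s)$ is the largest grid point strictly below $\overline m(U,s)$, or $0$ if there is none;
- $L(s)$ is the smallest grid point strictly above $\underline m(L,s)$, or $V_{\max}$ if there is none.

Each condition asks for a fixed point of a monotone map on the finite lattice $\mathcal G^{\mathcal S}$. Iteration from the zero vector finds one.

Output $\nu(s)=y^j_s$ for a round attaining $\overline m(U,s)$, and $\mu(s)=x^j_s$ for a round attaining $\underline m(L,s)$. If no such round exists, use any strategy. Both policies are stationary.

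**The witness test.** A *trial* plays one action pair at $s$ and observes $\Delta$. Online, the learner then tries to return to $s$ within the same episode. If it fails, the trial is *lost*.

Some actions can be tried about $H$ times per episode and others only once. The test therefore runs copies of each action at several sampling rates, and switches off copies that lose too many trials.

> **Algorithm 2: Witness test at $s$, with parameters $T$ and $I$**
>
> Create row experts $(a,i)$ and column experts $(b,i)$ for $0\le i\le I$. All start active with weight $w=1$. Repeat:
>
> 1. Set $X(a)=\sum_{i:\,(a,i)\text{ active}}2^{-i}w(a,i)$, and define $Y(b)$ likewise. Let $x=X/\|X\|_1$ and $y=Y/\|Y\|_1$.
> 2. With probability $\|Y\|_1/(\|X\|_1+\|Y\|_1)$, perform a *row iteration*. Each active $(a,i)$, independently with probability $2^{-i}$, makes a trial of $(a,b\sim y)$ and multiplies its weight by $1+\eta\Delta$.
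> 3. Otherwise perform a *column iteration*. Each active $(b,i)$, independently with probability $2^{-i}$, makes a trial of $(a\sim x,b)$ and multiplies its weight by $1-\eta\Delta$.
> 4. Deactivate every expert with $i<I$ that has lost more than $4T/H+\iota$ trials.
>
> Stop when one kind of iteration has occurred $T$ times. After $T$ row iterations, return $-1$ and the average of $y$ over those iterations. After $T$ column iterations, return $+1$ and the average of $x$ over those iterations.

With a simulator, we take $I=0$ and no trial is lost. Online, we take $I=\lceil\log_2H\rceil$ and navigate with routes learned in advance (Lemma 4.7).

**Finite-horizon games.** Applying Algorithm 1 to all pairs $(h,s)$ would take $\widetilde O(SH)$ rounds. Instead we run one search per step, all in parallel, with weights in place of deletion. The searches are linked by
$$g(q;L,U)=\max_{s\in\mathcal S}(U-q)(s)+\max_{s\in\mathcal S}(q-L)(s).$$
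This quantity is at least $\max_s(U-L)(s)$, and each search controls its average increase across one step. Appendix E gives the algorithm.

## 4 Theoretical Analysis

### 4.1 Main Result

**Theorem 4.1 (online).** In any stationary game, with probability at least $1-\delta$, Algorithm 1 returns a stationary $\epsilon$-optimal NE at $s_1$ after at most
$$
O\!\left(\frac{V_{\max}^2S^3(A+B)\,\iota^3}{\epsilon^2}\right)+\frac{\mathrm{poly}(S,A,B,H,\iota)}{\epsilon}
$$
episodes.

**Theorem 4.2 (simulator).** In any stationary game, Algorithm 1 uses
$$
O\!\left(\frac{HV_{\max}^2S^2(A+B)\,\iota^2}{\epsilon^2}\right)
$$
simulator calls. With probability at least $1-\delta$, its output is an $\epsilon$-optimal NE at every state.

**Theorem 4.3 (finite horizon).** In any $p$-reachable finite-horizon game, for $\epsilon\le1$ and with probability at least $1-\delta$, Algorithm 3 returns a Markov $\epsilon$-optimal NE at every initial state after
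$$
O\!\left(\frac{H^3S^2(A+B)\,\iota^2}{p\,\epsilon^2}\right)
$$
episodes.

When $V_{\max}=1$, the horizon enters the leading term of Theorem 4.1 only through logarithms. For fixed $S$, that term matches the cost of learning a single matrix game, up to logarithms.

The dependence on the horizon, actions and accuracy is optimal up to logarithms, by standard constructions:

- For Theorem 4.1, let the first action choose a biased coin between a rewarding and an unrewarding absorbing state. Each episode gives one bandit sample, so $\Omega(V_{\max}^2(A+B)/\epsilon^2)$ episodes are needed for small $\epsilon$ [22].
- For Theorem 4.2 with $V_{\max}=H$, the lower bound is in [7].
- For Theorem 4.3, start uniformly on those two absorbing states and a third state that leaks into them with probability $1/H$. At each step, one unknown action shifts $\Theta(\epsilon/H^2)$ of the probability toward the better state. This game is $1/9$-reachable, and each of its bandit problems needs $\Omega(H^3(A+B)/\epsilon^2)$ episodes.

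### 4.2 Proof Outline

We outline Theorems 4.1 and 4.2 here. Theorem 4.3 uses only Step I and is proved in Appendix E.

For a slack $c$, let $\bar c(s)$ be the largest expected sum of $c(s_t,a_t,b_t)$ over an episode started at $s$.

**Step I:** We show that the quadratic error terms add up to $O(\epsilon)$ over an episode. Call $s$ *trivial for $U$* if $U(s)\ge\sup_{\mu,\nu}V^{\mu,\nu}(s)$, and *trivial for $L$* if $L(s)=0$.

**Lemma 4.4.** Let $U,L$ take values in $[0,V_{\max}]$. Suppose that
$$\mathbb E_{s,a,\nu(s)}\,\psi_5\big(r+U(s')-U(s)-\beta\big)\le c(s,a,\nu(s))$$
for all $a$ and all $s$ that are nontrivial for $U$. Then $V^{\dagger,\nu}\le U+\epsilon/30+2\bar c$.

Likewise, suppose that
$$\mathbb E_{s,\mu(s),b}\,\psi_5\big(L(s)-r-L(s')-\beta\big)\le c(s,\mu(s),b)$$
for all $b$ and all $s$ that are nontrivial for $L$. Then $V^{\mu,\dagger}\ge L-\epsilon/30-2\bar c$.

Both statements also hold in finite-horizon games, with $(h,s)$ as the state.

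**Step II:** We show that the search ends quickly and closes the gap.

**Lemma 4.5.** For any sequence of answers, Algorithm 1 stops within $2S\log_2|\mathcal G|+1$ rounds, and its fixed points satisfy $U\le L$. If all returned strategies are witnesses with slack $c$, then
$$V^{\dagger,\nu}-V^{\mu,\dagger}\le\epsilon/15+4\bar c .$$

**Step III:** We determine the slack of the test. Let $f(s,a,b)$ be the smallest probability of never returning to $s$ after playing $(a,b)$ there, over all joint continuations. Note that $1/H\le f\le1$.

**Lemma 4.6.** With probability at least $1-3(A+B)(I+1)e^{-\iota}$, the following hold.

1. With a simulator, Algorithm 2 returns a witness with slack $2\iota/(\eta T)$.
2. Online, suppose that a trial of $(a,b)$ is lost with probability at most $2f(s,a,b)$. Then Algorithm 2 returns a witness with slack $4H\iota f(s,a,b)/(\eta T)$. Each expert loses at most $4T/H+\iota+1$ trials.

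**Step IV:** We learn the routes. Let $p_s$ be the largest probability of visiting $s$ in an episode, and set $p_0=\epsilon/(32SHV_{\max})$.

**Lemma 4.7.** With probability at least $1-\delta/2$, using $\mathrm{poly}(S,A,B,H,\iota)/\epsilon$ episodes, one can discard some states, all with $p_s\le p_0$, and find the following for every other state $s$:

1. an entry route that reaches $s$ with probability $\pi_s\ge p_0/16$;
2. a number $\tilde p_s$ with $p_s\le\tilde p_s\le14\pi_s$;
3. for each $(a,b)$, a return route that fails with probability at most $2f(s,a,b)$.

**Final step: proof of Theorems 4.1 and 4.2.** There are $O(S^2\iota)$ tests. By the choice of $\iota$, Lemma 4.6 holds for all of them with probability at least $1-\delta/4$.

With a simulator, take $T=\lceil16H\iota/(\eta\epsilon)\rceil$. The expected episode length is at most $H$, so $\bar c\le\epsilon/8$. Each test uses at most $T(A+B)$ samples. Lemma 4.5 gives Theorem 4.2.

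Online, set $N=32S\iota/(\eta\epsilon)$ and use $T=\lceil HN\tilde p_s\rceil$ at each retained state. At a discarded state, answer $-1$ with an arbitrary strategy. Since $\psi_2(\Delta)\le2V_{\max}$ and $Hf\ge1$, all answers are witnesses for
$$
c(s,a,b)=f(s,a,b)\cdot
\begin{cases}
\epsilon/(8S\tilde p_s),& s\text{ retained},\\
2HV_{\max},& s\text{ discarded}.
\end{cases}
$$
Under any policy, a visit to $s$ with actions $(a,b)$ is the last visit with probability at least $f(s,a,b)$. An episode has at most one last visit to $s$, so
$$\mathbb E\sum_t\mathbf 1\{s_t=s\}f(s,a_t,b_t)\le p_s .$$
Hence $\bar c(s_1)\le\epsilon/8+\epsilon/16$. Lemma 4.5 bounds the gap by $\epsilon/15+3\epsilon/4\le\epsilon$.

A test needs a new entry to $s$ only at its start and after a lost trial. It therefore needs $O((A+B)\iota(N\tilde p_s+\iota))$ entries. By a Chernoff bound, with probability at least $1-e^{-\iota}$ these take
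$$O\big((A+B)\iota N+(A+B)\iota^2/p_0\big)$$
episodes. Summing over the tests and adding the cost of Lemma 4.7 proves Theorem 4.1. ∎

## 5 Conclusion

Scaling with $A+B$ does not force a worse dependence on the horizon. A search over value pairs reuses each local solution for many continuation values, and it replaces the factor $H$ of value iteration by a polynomial in $S$.

Three questions remain. We do not know the best power of $S$ compatible with the optimal horizon dependence. We do not know whether Theorem 4.3 holds without reachability. Our algorithms also take time polynomial in the other parameters but exponential in $S$, and we do not know whether this is necessary.

# Supplementary Materials

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $z_0$ ever exceeds $z$ with probability at most $z_0/z$.

## A Proof of Lemma 4.4 (Step I)

Fix a starting state $s$ and any max-player policy against $\nu$. Let $\tau$ be the first time at which the state is terminal or trivial for $U$. All sums below run over $t<\tau$. They contain at most $H$ terms in expectation.

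Put $U_t=U(s_t)$ and $d_t=r_t+U_{t+1}-U_t-\beta$. Let $\mathbb E_t$ condition on the history and $a_t$, and set $m_t=\mathbb E_td_t$. The identity
$$(U_{t+1}-U_t)^2=U_{t+1}^2-U_t^2-2U_t(U_{t+1}-U_t)$$
gives
$$
\mathbb E_t(U_{t+1}-U_t)^2\le\mathbb E_tU_{t+1}^2-U_t^2+2V_{\max}\big(|m_t|+\mathbb E_tr_t+\beta\big).
$$
Also $d_t^2\le2(U_{t+1}-U_t)^2+4(r_t+\beta)$, and $\mathbb E\sum(r_t+\beta)\le2V_{\max}$. The telescoping terms contribute at most $V_{\max}^2$. Therefore
$$
\mathbb E\sum d_t^2\le4V_{\max}\,\mathbb E\sum|m_t|+18V_{\max}^2. \tag{1}
$$

The hypothesis gives $\max(m_t,0)\le5\eta\,\mathbb E_td_t^2+c(s_t,a_t,\nu(s_t))$. Since $20\eta V_{\max}\le1/2$, inequality (1) implies
$$
\mathbb E\sum\max(m_t,0)\le\tfrac12\,\mathbb E\sum|m_t|+90\eta V_{\max}^2+\bar c(s).
$$
As $\max(m,0)-|m|/2=m/2$, we obtain $\mathbb E\sum m_t\le180\eta V_{\max}^2+2\bar c(s)$.

The expected reward from time $\tau$ onward is at most $U(s_\tau)$. The expected total reward is thus at most
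$$
U(s)+\mathbb E\sum(d_t+\beta)\le U(s)+0.018\epsilon+0.01\epsilon+2\bar c(s).
$$
This proves the first statement.

For the second, fix a min-player policy against $\mu$ and stop at states that are terminal or trivial for $L$. Condition on $b_t$, and use $d_t=L(s_t)-r_t-L(s_{t+1})-\beta$. The derivation of (1) and the bound on $\mathbb E\sum m_t$ are unchanged. Rewards are nonnegative, so the expected total reward is at least $L(s)-\mathbb E\sum(d_t+\beta)$. ∎

## B Proof of Lemma 4.5 (Step II)

**Each round deletes half of the pairs.** Clipping $q\in\mathbb R^{\mathcal S}$ to $[0,V_{\max}]^{\mathcal S}$ does not increase $D(q;L,U)$ for an open pair. Indeed, any term that increases under clipping ends up nonpositive, while $D>0$. Thus $q^j$ minimizes the sum over all of $\mathbb R^{\mathcal S}$.

Move $q^j$ in the direction $\sigma^j$. The term $U(s)-q(s)$ has derivative $-\sigma^j(s)$, and $q(s)-L(s)$ has derivative $\sigma^j(s)$. The right derivative of $D$ is the largest derivative among the terms attaining its maximum. It is therefore $+1$ for a deleted pair and $-1$ for a surviving pair.

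By minimality, these derivatives have a nonnegative sum, so at least half of $\mathcal C$ is deleted. Initially $|\mathcal C|\le|\mathcal G|^{2S}$, which gives the bound on the number of rounds.

**The fixed points satisfy $U\le L$.** Otherwise $(L,U)$ is open and was deleted in some round $j$ because of some state $s$.

If $\sigma^j(s)=-1$, then $U(s)-q^j(s)$ is positive and is the maximum of $U-q^j$, including at $\bot$. Hence $\overline m(U,s)\le U(s)$ and $U(s)>0$. This contradicts the definition of $U(s)$.

If $\sigma^j(s)=+1$, the same reasoning gives $\underline m(L,s)\ge L(s)$ and $L(s)<V_{\max}$. This contradicts the definition of $L(s)$.

**The witnesses transfer.** Suppose $s$ is nontrivial for $U$. Then $U(s)<V_{\max}$, so $U(s)+\beta\ge\overline m(U,s)$. For the round $j$ defining $\nu(s)$ and every $s'$,
$$r+U(s')-U(s)-\beta\le r+q^j(s')-q^j(s)=\Delta .$$
Since $\Delta\le2V_{\max}\le1/(4\eta)$, we have
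$$\psi_5\big(r+U(s')-U(s)-\beta\big)\le\psi_2\big(r+U(s')-U(s)-\beta\big)\le\psi_2(\Delta).$$
The upper witness therefore gives the first hypothesis of Lemma 4.4.

If $L(s)>0$, then $L(s)-\beta\le\underline m(L,s)$. For the round defining $\mu(s)$, this gives $L(s)-r-L(s')-\beta\le-\Delta$, and the second hypothesis follows in the same way. Subtract the two conclusions of Lemma 4.4 and use $U\le L$. ∎

## C Proof of Lemma 4.6 (Step III)

Experts of level $I$ are always active, and $|\eta\Delta|\le1/2$. Thus the weights are positive and $x,y$ are well defined.

**The weights stay small.** Let $\Phi$ be the total weight of all experts, active or not. Let $v$ be the mean of $\Delta$ under the current $x$ and $y$. In expectation, a row iteration changes $\Phi$ by $\eta\|X\|_1v$, and a column iteration changes it by $-\eta\|Y\|_1v$.

The probabilities of the two kinds of iteration make these changes cancel, so $\Phi$ is a martingale. Except with probability $(A+B)(I+1)e^{-\iota}$, every weight stays below $e^\iota$.

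**Small weights give witnesses.** Fix a row expert $(a,i)$. For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Conditional on a row iteration $t$ in which the expert is active,
$$
\mathbb E\frac{w_t(a,i)}{w_{t+1}(a,i)}\le\exp\!\big(-\eta2^{-i}\,\mathbb E_{s,a,y_t}\psi_2(\Delta)\big).
$$
Therefore
$$w(a,i)^{-1}\exp\Big(\eta2^{-i}\sum_t\mathbb E_{s,a,y_t}\psi_2(\Delta)\Big)$$
is a supermartingale, where the sum runs over such iterations. It stays below $e^\iota$ except with probability $e^{-\iota}$.

Suppose the test returns $-1$ and $\bar y$. If $(a,i)$ was active throughout, the two bounds imply
$$
\mathbb E_{s,a,\bar y}\psi_2(\Delta)\le\frac{2^{i+1}\iota}{\eta T}. \tag{2}
$$
With a simulator, $i=0$ is always active. This gives part 1 for upper witnesses.

**A suitable level stays active.** In a row iteration, $(a,i)$ loses a trial with conditional probability $\lambda_t\le2^{1-i}f(s,a,y_t)$. If $n$ is its number of losses, then $\exp(n-2\sum\lambda_t)$ is a supermartingale. Except with probability $e^{-\iota}$, at all times
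$$
n\le4\cdot2^{-i}\sum_{\text{row iterations}}f(s,a,y_t)+\iota. \tag{3}
$$
Take a union bound over all experts.

Given $a$, choose the least $i$ with $2^i\ge Hf(s,a,\bar y)$. Because $1\le Hf\le H$, we have $i\le I$ and $2^i\le2Hf(s,a,\bar y)$. By (3), this expert loses at most $4T/H+\iota$ trials and is never deactivated. Inequality (2) now gives the slack in part 2.

Experts below level $I$ satisfy the stated loss bound by the deactivation rule. Those at level $I$ satisfy it by (3), since there are at most $T$ iterations of each kind. The same arguments, with $-\Delta$ in place of $\Delta$, apply to column experts and lower witnesses. ∎

## D Proof of Lemma 4.7 (Step IV)

We use the following published guarantee.

**Lemma D.1** ([20], in the form of [21, Lemma 3.4]). Consider an episodic MDP with $S'$ states, $A'$ actions and horizon $H'$, whose reward is the indicator of one state at one step. Let $v$ be its optimal value. There is an algorithm that, after $n$ episodes and with probability at least $1-\delta'$, returns a mixture of policies with value at least
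$$v-\sqrt{\Lambda v/n}-\Lambda/n .$$
Here $\Lambda$ is a fixed polynomial in $S',A',H'$ and $\log(n/\delta')$.

Regard $(a,b)$ as one action, make the target state absorbing, and reward being there at the last step. Truncate at $H'=\lceil H\log(8H/p_0)\rceil+2$. This changes every hitting probability by at most $p_0/(8H)$. Use $\delta'=e^{-\iota}$ in each application below.

**Entry routes.** Choose $n=\mathrm{poly}(S,A,B,H,\iota)/p_0$ so that $\Lambda/n\le p_0/24$. Since $\sqrt{\Lambda v/n}\le v/2+\Lambda/(2n)$, the resulting route reaches $s$ with probability
$$\pi_s\ge p_s/2-p_0/8 .$$
Run it for $O(\iota/p_0)$ further episodes. By Bernstein's inequality, its success frequency satisfies $|\hat\pi_s-\pi_s|\le\pi_s/2+p_0/32$ except with probability $e^{-\iota}$. Hence
$$p_s\le4\hat\pi_s+3p_0/8 .$$

Discard $s$ if $\hat\pi_s<p_0/8$; then $p_s\le p_0$. Otherwise $p_s\le7\hat\pi_s$ and $\hat\pi_s\le2\pi_s$. Setting $\tilde p_s=7\hat\pi_s$ gives parts 1 and 2.

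**Return routes.** For each retained $s$ and each $(a,b)$, consider the MDP that begins by playing $(a,b)$ at a copy of $s$ and has target $s$. Lemma D.1 gives additive error $1/(2H)$ after polynomially many of its episodes. Including truncation, the route fails with probability at most $f(s,a,b)+1/H\le2f(s,a,b)$.

Each of these training episodes requires one successful entry to $s$. Since $\pi_s\ge p_0/16$, a Chernoff bound limits their total cost to $\mathrm{poly}(S,A,B,H,\iota)/p_0$ real episodes. A union bound completes the proof. ∎

## E Algorithm 3 and Proof of Theorem 4.3

Set $\kappa=S\iota$ and $T=\lceil12HS\kappa/(\eta\epsilon)\rceil$. Write $\theta=(L,U)$ for an arbitrary element of $\mathcal G^{\mathcal S}\times\mathcal G^{\mathcal S}$. An *expert* is a triple $e=(\theta,\mathbf a,\mathbf b)$ with $\mathbf a:\mathcal S\to\mathcal A$ and $\mathbf b:\mathcal S\to\mathcal B$. Each step $h$ has its own weights on all experts, initially equal to $1$.

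**Balancing.** Given positive weights $w$, choose $q$ to minimize $\sum_ew(e)g(q;\theta_e)$. The function $g$ is unchanged by adding a constant to $q$, and it satisfies
$$g(q;\theta)\ge\max q-\min q-H,\qquad g(0;\theta)\le H .$$
A minimizer therefore exists, and we can take $\min q=0$ and $q\le2H$.

The subgradient condition at $q$ supplies, for each $\theta$, a distribution $u^\theta$ on the maximizers of $U-q$ and a distribution $l^\theta$ on the maximizers of $q-L$, such that
$$
\sum_ew(e)u^{\theta_e}(s)=\sum_ew(e)l^{\theta_e}(s)=:M(s)\quad\text{for all }s. \tag{4}
$$
Define
$$
x(a\mid s)=\frac{\sum_{e:\,\mathbf a(s)=a}w(e)u^{\theta_e}(s)}{M(s)},\qquad
y(b\mid s)=\frac{\sum_{e:\,\mathbf b(s)=b}w(e)l^{\theta_e}(s)}{M(s)}. \tag{5}
$$
If $M(s)=0$, use arbitrary strategies.

> **Algorithm 3: Parallel search over value pairs**
>
> For $t=1,\dots,T$:
>
> 1. At every step $h$, compute $q_{h,t},u^\theta_{h,t},l^\theta_{h,t},x_{h,t},y_{h,t}$ by balancing. Set $q_{H+1,t}=0$.
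> 2. For each $a$, play the constant policy $a$ against $y_t$ until every $(h,s)$ has been visited. Keep the first outcome $(r,s')$ at each $(h,s)$ as the *row sample* for $(h,s,a)$. Obtain *column samples* in the same way, playing $x_t$ against each $b$.
> 3. Let $\Delta^{\rm row}(s,a)$ and $\Delta^{\rm col}(s,b)$ be $r+q_{h+1,t}(s')-q_{h,t}(s)$ on these samples. At step $h$, multiply $w(e)$ by $1+\eta Z_{h,t}(e)$, where
> $$Z_{h,t}(e)=\sum_su^\theta_{h,t}(s)\Delta^{\rm row}(s,\mathbf a(s))-\sum_sl^\theta_{h,t}(s)\Delta^{\rm col}(s,\mathbf b(s)).$$

**Output policy.** Work backward from $U_{H+1}=L_{H+1}=0$. Call $v\in\mathcal G$ *upper-certified* at $(h,s)$ if some $\theta$ satisfies, on the row samples of every $a$,
$$
\sum_tu^\theta_{h,t}(s)\,\psi_3\big(r+U_{h+1}(s')-v\big)<-\kappa/\eta. \tag{6}
$$
Call it *lower-certified* if some $\theta$ satisfies, on the column samples of every $b$,
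$$
\sum_tl^\theta_{h,t}(s)\,\psi_3\big(v-r-L_{h+1}(s')\big)<-\kappa/\eta. \tag{7}
$$

Among grid points in $[0,H-h+1]$, let $U_h(s)$ be the largest that is not upper-certified. Let $L_h(s)$ be the smallest that is not lower-certified. These exist, because the summands are nonnegative for $v=0$ in (6) and for $v=H-h+1$ in (7).

If $U_h(s)<H-h+1$, some $\theta$ certifies $U_h(s)+\beta$. Let $\nu_h(s)$ be the average of $y_{h,t}(\cdot\mid s)$ with weights $u^\theta_{h,t}(s)$. If $L_h(s)>0$, some $\theta$ certifies $L_h(s)-\beta$. Let $\mu_h(s)$ be the average of $x_{h,t}(\cdot\mid s)$ with weights $l^\theta_{h,t}(s)$. The strict inequalities ensure positive total weight. All other strategies are arbitrary.

**Number of episodes.** By reachability, each collection in line 2 ends within $\lceil\iota/p\rceil$ episodes, except with probability $SHe^{-\iota}$. There are $T(A+B)$ collections, which gives the stated bound.

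Whether a visit is the first one is determined before its outcome. Each retained sample therefore has the correct distribution, conditional on the earlier iterations.

**Concentration.** By (4) and (5), the row and column contributions at each state cancel in $\mathbb E\sum_ew(e)Z_{h,t}(e)$. Thus the total weight at each step is a martingale, starting at $|\mathcal G|^{2S}(AB)^S$. With probability at least $1-\delta/3$, all weights stay below $e^\kappa$.

We have $|Z_{h,t}|\le5H$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence
$$
\sum_t\psi_1(Z_{h,t}(e))\le\kappa/\eta\quad\text{for all }h,e. \tag{8}
$$

Next fix $h,s,a,\theta$, a grid point $v$ and $U'\in\mathcal G^{\mathcal S}$. Put $u_t=u^\theta_{h,t}(s)$, and let $d_t=r+U'(s')-v$ on the row sample. Let $\mathbb E_t$ condition on the earlier iterations. Using $e^z\le1+z+z^2$ for $|z|\le1$, together with $\psi_3(d_t)^2\le2d_t^2$, gives
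$$\mathbb E_t\exp(-\eta u_t\psi_3(d_t))\le\exp(-\eta u_t\mathbb E_t\psi_5(d_t)).$$
Except with probability $e^{-\kappa}$, it follows that
$$
\sum_tu_t\mathbb E_t\psi_5(d_t)\le\sum_tu_t\psi_3(d_t)+\kappa/\eta. \tag{9}
$$
The same holds for column samples. There are at most $HS(A+B)|\mathcal G|^{3S+1}$ such inequalities, so all hold with probability at least $1-\delta/3$.

**The certificates are valid.** Inequalities (6), (7) and (9) give the hypotheses of Lemma 4.4 with $c=0$. Therefore, for all $h,s$,
$$
0\le V_h^{\dagger,\nu}(s)-V_h^{\mu,\dagger}(s)\le U_h(s)-L_h(s)+\epsilon/15. \tag{10}
$$

**The gap is small.** Define
$$G_{h,t}=g(q_{h,t};L_h,U_h)+\epsilon/15 .$$
This bounds the right side of (10) for every $s$. In particular, $0\le G_{h,t}\le4H$. Also $G_{H+1,t}=\epsilon/15$.

Fix $h$ and take $\theta=(L_h,U_h)$. The value $U_h(s)$ is not upper-certified, so for each $s$ some row $\mathbf a(s)$ violates (6) with this $\theta$ and $v=U_h(s)$. Similarly, some column $\mathbf b(s)$ violates (7) with $v=L_h(s)$. Let $e=(\theta,\mathbf a,\mathbf b)$.

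On the samples selected by this expert, define
$$
d_t=\sum_su^\theta_{h,t}(s)\big(r+U_{h+1}(s')-U_h(s)\big),
$$
$$
d'_t=\sum_sl^\theta_{h,t}(s)\big(L_h(s)-r-L_{h+1}(s')\big),
$$
using row samples in the first sum and column samples in the second. Concavity of $\psi_3$ and the violated inequalities give
$$
\sum_t\big[\psi_3(d_t)+\psi_3(d'_t)\big]\ge-2S\kappa/\eta. \tag{11}
$$

The distributions $u^\theta_{h,t}$ and $l^\theta_{h,t}$ are supported on the maximizers of $U_h-q_{h,t}$ and $q_{h,t}-L_h$. Bounding the corresponding next-step differences by their maxima yields
$$Z_{h,t}(e)\ge d_t+d'_t+G_{h,t}-G_{h+1,t}.$$
The function $\psi_1$ is increasing up to $5H$, and $\psi_1(z_1+z_2+z_3)\ge\sum_i\psi_3(z_i)$. Combining (8) and (11) therefore gives
$$
\frac1T\sum_t\psi_3(G_{h,t}-G_{h+1,t})\le\frac{(2S+1)\kappa}{\eta T}\le\frac{\epsilon}{4H}.
$$

Let $\bar G_h=T^{-1}\sum_tG_{h,t}$. Since $(G_{h,t}-G_{h+1,t})^2\le4H(G_{h,t}+G_{h+1,t})$,
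$$
(1-12\eta H)\bar G_h\le(1+12\eta H)\bar G_{h+1}+\frac{\epsilon}{4H}.
$$
For $\epsilon\le1$, we have $12\eta H\le0.0012/H$. Iterating over $h$ gives
$$\bar G_1\le2\left(\frac{\epsilon}{15}+\frac{\epsilon}{4}\right)\le\epsilon .$$
By (10), $(\mu,\nu)$ is an $\epsilon$-optimal NE at every initial state. ∎
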